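# How Variable Must the Metric Be? Nearly Tight Oracle Bounds for Deterministic Proximal Methods on the Orthant

Claude

*Autonomous unpublished manuscript*

**Abstract** Proximal interior point methods evaluate the proximity operator of the objective in a metric that changes at every iteration and becomes increasingly ill-conditioned. We ask how much of this variability is needed. We minimize a convex function over the nonnegative orthant of $\mathbb R^p$, starting from a known point of the central path, up to a fraction $\epsilon\le 2^{-7}$ of the initial duality gap. Only evaluations of the proximity operator are counted. Suppose that at most $m\le\log_2(1/\epsilon)$ metrics may be used, each with condition number at most $\kappa$. We show that the optimal count for deterministic methods is

$$\min\Big\{p,\ \sqrt p\,\big(\epsilon^{-1/(2m)}+\epsilon^{-1/2}\kappa^{-1/4}\big)\Big\},$$

up to factors polylogarithmic in $p/\epsilon$. In particular, the interior point bound $O(\sqrt p\ln(1/\epsilon))$ is attained within a factor $O(\ln p)$ with only one diagonal metric per halving of the gap. The upper bound comes from a rescaling algorithm based on Steiner points. The lower bound holds already for convex quadratic functions and allows nondiagonal metrics.

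**Keywords** Interior point methods, proximity operator, variable metric, oracle complexity, Steiner point, rescaling

## 1 Introduction

Convex problems with a nonsmooth objective and many inequality constraints can be solved by treating the constraints with a logarithmic barrier and the objective through its proximity operator. The proximal interior point algorithm (PIPA) of Chouzenoux, Corbineau and Pesquet [1] does so with two nested loops. The outer loop decreases the barrier parameter, and the inner loop performs forward-backward steps in a variable metric. The metric may change at every step, and the bounds on its spectrum may change with the barrier parameter. In the unmixing experiment of [1], a Hessian metric is much faster than the Euclidean one.

The known worst-case bounds show a similar contrast. With $p$ linear constraints, path-following methods reduce the duality gap by a factor $\epsilon$ in $O(\sqrt p\ln(1/\epsilon))$ steps [2], and this extends to proximal steps on a nonsmooth objective [3, 4]. Each step uses a new metric. At the other extreme, Douglas–Rachford splitting and ADMM keep a single metric. Their ergodic error after $T$ steps is of the order of a squared Euclidean distance divided by $T$ [5], which in the setting below gives $O(p/\epsilon)$ steps.

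Both the number of metrics and their conditioning matter. A new metric typically requires a new matrix factorization, and an ill-conditioned one makes the proximity operator harder to compute. This suggests the following question: *how many proximal steps are needed if only $m$ metrics, of condition number at most $\kappa$, are allowed?*

In this paper, we answer this question up to logarithmic factors, for nonnegativity constraints, a central starting point, deterministic methods and $m\le\log_2(1/\epsilon)$. With the Euclidean metric alone, about $\min\{p,\sqrt{p/\epsilon}\}$ steps are necessary and sufficient. With $\lfloor\log_2(1/\epsilon)\rfloor$ diagonal metrics of condition number at most $\epsilon^{-2}$, it is enough to take $O(\sqrt p\ln p)$ steps in each metric. Thus the metric need not vary at all within an inner loop. These bounds are attained by a new algorithm, not by PIPA with a frozen metric. It solves auxiliary problems that do not involve the objective. Their cost is not counted, and we make no claim about running time.

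Section 2 introduces the model and the algorithm, and discusses earlier work. The main results are stated in Section 3.1 and proved in Sections 3.2 to 3.4. Section 4 extends the upper bound to general affine constraints, and Section 5 concludes.

## 2 Proximal rescaling method

### 2.1 Notation and definitions

We denote by $\|\cdot\|$ the Euclidean norm of a vector and the spectral norm of a matrix. The components of $x\in\mathbb R^p$ are written $x^{(i)}$, and inequalities between vectors are componentwise. The canonical basis is $(e_i)_{1\le i\le p}$, the vector of ones is $\mathbf 1$, and $\mathbf 1_F$ is the indicator vector of a set $F$ of indices. The set of symmetric positive definite $p\times p$ matrices is $\mathfrak S_p$, and $\|x\|_A=\langle x,Ax\rangle^{1/2}$. The class of proper lower semicontinuous convex functions on $\mathbb R^p$ is $\Gamma_0(\mathbb R^p)$.

**Definition 1 (Proximity operator)** For $f\in\Gamma_0(\mathbb R^p)$, $A\in\mathfrak S_p$ and $z\in\mathbb R^p$, $\operatorname{prox}_f^A(z)$ is the minimizer of $f+\frac12\|\cdot-z\|_A^2$. Equivalently,

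$$x=\operatorname{prox}_f^A(z)\iff A(z-x)\in\partial f(x).\tag{1}$$

**Definition 2 (Steiner point)** Let $Z\subset\mathbb R^p$ be nonempty, compact and convex, with support function $\sigma_Z$. Let $\gamma$ be a standard Gaussian vector. The *Gaussian width* and the *Steiner point* of $Z$ are

$$\operatorname{gw}(Z)=\mathbb E\,\sigma_Z(\gamma),\qquad \operatorname{st}(Z)=\mathbb E\,[\sigma_Z(\gamma)\gamma]=\mathbb E\,\nabla\sigma_Z(\gamma).$$

The last equality is Gaussian integration by parts. Since $\nabla\sigma_Z(\gamma)\in Z$ almost surely, $\operatorname{st}(Z)\in Z$.

### 2.2 Optimization problem and assumptions

We study the problem

$$\underset{x\in\mathbb R^p}{\text{minimize}}\ \ f(x)\quad\text{subject to}\quad x\ge0.\tag{2}$$

**Assumption 1 (Central starting point)** *$f\in\Gamma_0(\mathbb R^p)$ and $\mathbf 1\in\partial f(\mathbf 1)$.*

In other words, $\mathbf 1$ minimizes $f(x)-\sum_i\ln x^{(i)}$. Any known point of the central path can be brought to this form by scaling. The barrier Hessian at that point then becomes the identity, so condition numbers are measured relative to it. Since $f(x)\ge f(\mathbf 1)+\langle\mathbf 1,x\rangle-p$, the minimum $f^*$ of (2) is attained, and $f(\mathbf 1)-f^*\le p$. An *$\epsilon$-solution* is a point $\bar x\ge0$ such that $f(\bar x)\le f^*+\epsilon p$.

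**Definition 3 (Method)** A *method* is a deterministic procedure that knows $p$ and $\epsilon$, and accesses $f$ only through *calls* $(A,z)\mapsto\operatorname{prox}_f^A(z)$. Each pair $(A,z)\in\mathfrak S_p\times\mathbb R^p$, as well as the output, may depend arbitrarily on the previous answers. The method *uses at most $m$ metrics* if, in each run, all its matrices $A$ are positive multiples of at most $m$ matrices.

Changing the stepsize is therefore free, and so is returning to an earlier metric.

**Assumption 2 (Parameters)** *$\epsilon\in\,]0,2^{-7}]$, $\kappa\in[1,+\infty[$, and $m$ is an integer with $1\le m\le\log_2(1/\epsilon)$.*

Throughout the paper,

$$\rho=\epsilon^{-1/(2m)}\ge\sqrt2,\qquad\theta=\kappa^{-1/4},\qquad\tau=\theta\,\epsilon^{-1/2}.$$

### 2.3 Proposed algorithm

Set $x_0=s_0=\mathbf 1$. By (1), the $k$-th call yields a pair $(x_k,s_k)$ with $s_k\in\partial f(x_k)$. These vectors need not be nonnegative. We define the affine functions

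$$\ell_k(x,s)=\langle x_k,s_k\rangle-\langle x_k,s\rangle-\langle x,s_k\rangle$$

and the nested polyhedra

$$\mathcal L_k=\{(x,s)\mid x\ge0,\ s\ge0,\ \ell_i(x,s)\ge\epsilon p\ \text{ for } 0\le i\le k\}.$$

Because $\ell_0(x,s)=p-\langle\mathbf 1,x+s\rangle$, they are compact, with

$$(\forall(x,s)\in\mathcal L_k)\quad\|x+s\|_1\le p.\tag{3}$$

The algorithm aims to make $\mathcal L_k$ empty, at which point an $\epsilon$-solution can be extracted.

Let $\mathcal D$ be the set of diagonal matrices with diagonal entries in $[\theta,1/\theta]$. For $D\in\mathcal D$, the metric $D^2$ has condition number at most $\kappa$. For $x,s\ge0$, let

$$\Phi(x,s)=\min_{D\in\mathcal D}\|Dx+D^{-1}s\|_1.$$

As a minimum of linear functions over a compact family, $\Phi$ is concave and continuous. Finally, set

$$R_j=p(\theta+\rho^{-j})\quad(0\le j\le m-1),\qquad R_m=0.$$

The inner loop keeps its metric fixed and removes from $\mathcal L_k$ the points at which $\Phi$ is large. The outer loop then selects a metric in which all remaining points have a small $\ell_1$ norm.

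---

**Algorithm 1:** $\mathcal A(D,R)$

Here $k$ is the index of the last pair computed. While $\mathcal K_k=\{(x,s)\in\mathcal L_k\mid\Phi(x,s)\ge R\}$ is nonempty:

1. Set $Z_k=\{Dx+D^{-1}s\mid(x,s)\in\mathcal K_k\}$ and $z_k=\operatorname{st}(Z_k)$.
2. Set $x_{k+1}=\operatorname{prox}_f^{D^2}(D^{-1}z_k)$ and $s_{k+1}=Dz_k-D^2x_{k+1}$.
3. Increase $k$ by one.

---

**Algorithm 2:** Proximal rescaling algorithm

Set $k=0$ and $D_0=I$. For $j=0,\dots,m-1$:

1. Run $\mathcal A(D_j,R_{j+1})$.
2. If $\mathcal L_k=\varnothing$, leave the loop.
3. Choose $D_{j+1}\in\mathcal D$ minimizing $\max_{(x,s)\in\mathcal L_k}\|Dx+D^{-1}s\|_1$.

Return $\bar x=\sum_{i=0}^k\pi_ix_i$, where $\pi$ solves the linear program

$$\min\Big\{\sum_i\pi_i\langle x_i,s_i\rangle\ \Big|\ \pi\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_ix_i\ge0,\ \sum_i\pi_is_i\ge0\Big\}.\tag{4}$$

---

### 2.4 Related works

Saving metric updates is an old concern in linear programming. Karmarkar's partial updating [6] modifies only the weights that have drifted, and an old factorization can be reused as a preconditioner [7]. The method of [8] runs ADMM on the barrier subproblems with a single factorization, at the price of a complexity polynomial in $1/\epsilon$. Alternating a fixed-metric procedure with diagonal rescalings is the principle of Chubanov's algorithm [9], where the bound on the number of rescalings is proportional to the dimension. To our knowledge, no earlier method combines nearly $\sqrt p\ln(1/\epsilon)$ calls with a number of metrics independent of $p$.

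Several of our tools are known. The functions $\ell_k$ are, up to sign, separators of the kind used in projective splitting [10], and (4) is an accuracy certificate in the spirit of [11]. The control of the movement of Steiner points of nested sets is due to Bubeck, Klartag, Lee, Li and Sellke [12]. Such movement bounds were recently applied to first-order optimization with mismatched norms by Martínez-Rubio and Guzmán [13] and by Loginov et al. [14]. Lemma 1 is a version of these bounds, and for $m=1$ our algorithm adapts their approach to proximal calls. The new ingredient in the upper bound is the function $\Phi$, which turns the cuts into a better metric.

Our lower bound starts from the resisting oracle technique for linear equations and bilinear saddle point problems [15, 16]. The additional difficulty is to preserve nonnegative primal and dual certificates against metrics that the method has not yet chosen.

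## 3 Complexity analysis

### 3.1 Main results

The first result bounds the cost of the proposed algorithm.

**Theorem 1** *Under Assumptions 1 and 2, Algorithm 2 is well defined and returns an $\epsilon$-solution. It uses at most $m$ metrics, all diagonal and of condition number at most $\kappa$. The number of calls is at most*

$$11\sqrt p\,(m\rho+4\tau)\ln\big(3p(\rho+\tau)\big).$$

For $m=\lfloor\log_2(1/\epsilon)\rfloor$ and $\kappa=\epsilon^{-2}$, we have $\rho\le2$ and $\tau=1$. The bound is then $O(\sqrt p\,\ln(2p)\ln(1/\epsilon))$.

The second result shows that both $\rho$ and $\tau$ are needed.

**Theorem 2** *Under Assumption 2, consider a deterministic method that returns an $\epsilon$-solution after at most $T$ calls, for every convex quadratic function satisfying Assumption 1.*

*(i) If it uses at most $m$ metrics, of arbitrary condition number, then $T\ge\frac1{2400\,m}\min\{p,\rho\sqrt p\}$.*

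*(ii) If it uses any number of metrics, all of condition number at most $\kappa$, then $T\ge\frac1{2400}\min\{p,\tau\sqrt p\}$.*

Let $N$ be the smallest worst-case number of calls needed to find an $\epsilon$-solution under Assumption 1, among deterministic methods using at most $m$ metrics of condition number at most $\kappa$.

**Theorem 3** *Under Assumption 2, with $Q=\min\{p,\sqrt p\,(\rho+\tau)\}$,*

$$\frac{Q}{4800\,m}\le N\le44\,m\,Q\ln(p/\epsilon).$$

Theorem 1 is proved in Section 3.2. There we show that each call forces the Steiner point to move, whereas its total movement in an $\ell_1$ ball is small. Theorem 2 is proved in Section 3.3 and Theorem 3 in Section 3.4.

### 3.2 Analysis of Algorithm 2

#### 3.2.1 Preliminary results

**Lemma 1** *Let $R\ge r>0$. Let $Z_1\supset\dots\supset Z_n$ be nonempty compact convex subsets of $\{z\mid\|z\|_1\le R\}$, whose consecutive Steiner points are at distance at least $r$. Then $n\le7(R/r)\ln(3pR/r)$.*

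*Proof* Set $\Lambda=\ln(3pR/r)$ and $t=2\sqrt\Lambda$. For $k<n$, let $\psi=\sigma_{Z_k}(\gamma)-\sigma_{Z_{k+1}}(\gamma)$, so that $0\le\psi\le2R\|\gamma\|$. Let $u$ be the unit vector in the direction of $\operatorname{st}(Z_k)-\operatorname{st}(Z_{k+1})$. We have $\mathbb E(\langle u,\gamma\rangle-t)_+^2\le\frac12e^{-t^2/2}$ and $\mathbb E\psi^2\le4R^2p$. The Cauchy–Schwarz inequality gives

$$r\le\mathbb E[\langle u,\gamma\rangle\psi]\le t\,\mathbb E\psi+\sqrt{2p}\,R\,e^{-t^2/4}\le t\,\mathbb E\psi+\frac r2.$$

Hence $\operatorname{gw}(Z_k)-\operatorname{gw}(Z_{k+1})\ge r/(4\sqrt\Lambda)$. Moreover, $\operatorname{gw}(Z_n)\ge0$ and

$$\operatorname{gw}(Z_1)\le R\,\mathbb E\|\gamma\|_\infty\le R\sqrt{2\ln(2p)}\le R\sqrt{2\Lambda}.$$

Summing over $k$ yields $n-1\le4\sqrt2\,\Lambda R/r$. The result follows since $\Lambda R/r\ge1$. $\square$

The next lemma measures the depth of a cut. It holds for every $z_k$, whether or not it is a Steiner point.

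**Lemma 2** *Let $(x_{k+1},s_{k+1})$ be obtained from $z_k\in\mathbb R^p$ by Step 2 of Algorithm 1. Then $s_{k+1}\in\partial f(x_{k+1})$ and*

$$(\forall(x,s)\in\mathcal L_{k+1})\quad\|z_k-Dx-D^{-1}s\|^2\ge4\epsilon p+4\langle x,s\rangle.$$

*Proof* The inclusion follows from (1). Let $a=D(x_{k+1}-x)$ and $b=D^{-1}(s_{k+1}-s)$. Then $a+b=z_k-Dx-D^{-1}s$ and $\langle a,b\rangle=\ell_{k+1}(x,s)+\langle x,s\rangle$. We conclude with $\|a+b\|^2\ge4\langle a,b\rangle$. $\square$

A cut is thus deep wherever $\langle x,s\rangle$ is large. The set where this product is large is not convex, but it contains superlevel sets of $\Phi$, which are.

**Lemma 3** *For every $(x,s)\in\mathcal L_0$, $\ \Phi(x,s)\le\theta p+2\sqrt{p\langle x,s\rangle}$.*

*Proof* For positive numbers $a$ and $b$, let $d$ be the projection of $\sqrt{b/a}$ onto $[\theta,1/\theta]$. If $d=\sqrt{b/a}$, then $da+b/d=2\sqrt{ab}$. If $d>\sqrt{b/a}$, then $da+b/d\le\theta a+\sqrt{ab}$. If $d<\sqrt{b/a}$, then $da+b/d\le\sqrt{ab}+\theta b$. By continuity, for all $x,s\ge0$,

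$$\Phi(x,s)\le\theta\|x+s\|_1+2\sum_{i=1}^p\sqrt{x^{(i)}s^{(i)}}.$$

It remains to use (3) and the Cauchy–Schwarz inequality. $\square$

**Lemma 4** *If $\mathcal L_k=\varnothing$, the point $\bar x$ obtained from (4) is an $\epsilon$-solution.*

*Proof* The linear program $\max\{t\mid x,s\ge0,\ t\le\ell_i(x,s)\text{ for }0\le i\le k\}$ is feasible, and its value is less than $\epsilon p$. Its dual is (4). Hence $\pi$ exists, $\bar x\ge0$, and $\sum_i\pi_i\langle x_i,s_i\rangle<\epsilon p$. For every $x\ge0$, convexity and $\sum_i\pi_is_i\ge0$ give

$$f(\bar x)\le\sum_i\pi_if(x_i)\le f(x)+\sum_i\pi_i\langle s_i,x_i-x\rangle\le f(x)+\epsilon p.\qquad\square$$

#### 3.2.2 Proof of Theorem 1

We show by induction that, when outer iteration $j$ starts,

$$(\forall(x,s)\in\mathcal L_k)\quad\|D_jx+D_j^{-1}s\|_1\le R_j.\tag{5}$$

For $j=0$, this follows from (3).

Assume (5), and set $r_j=\sqrt p\,\rho^{-j-1}$. The sets $Z_k$ built by $\mathcal A(D_j,R_{j+1})$ are nested, compact and convex, and they lie in the $\ell_1$ ball of radius $R_j$. If $j\le m-2$, Lemma 3 shows that $4\langle x,s\rangle\ge r_j^2$ on $\mathcal K_{k+1}$. If $j=m-1$, then $r_j^2=\epsilon p$. In both cases, Lemma 2 shows that every point of $Z_{k+1}$ is at distance at least $r_j$ from $z_k$. This applies in particular to $z_{k+1}$. Since

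$$R_j/r_j=\sqrt p\,(\rho+\theta\rho^{j+1})\le\sqrt p\,(\rho+\tau),$$

Lemma 1 shows that the inner loop stops after a number of calls not exceeding

$$11\sqrt p\,(\rho+\theta\rho^{j+1})\ln\big(3p(\rho+\tau)\big).\tag{6}$$

Suppose that $\mathcal L_k\ne\varnothing$ at that time. Then $\Phi<R_{j+1}$ on $\mathcal L_k$, which forces $j\le m-2$. On $\mathcal D\times\mathcal L_k$, the continuous function $\|Dx+D^{-1}s\|_1$ is convex in $D$ and linear in $(x,s)$. Both sets are compact and convex, so the minimax theorem [17] gives

$$\min_{D\in\mathcal D}\ \max_{(x,s)\in\mathcal L_k}\|Dx+D^{-1}s\|_1=\max_{\mathcal L_k}\Phi<R_{j+1}.$$

This proves (5) for $j+1$.

The algorithm therefore ends with $\mathcal L_k=\varnothing$, and Lemma 4 applies. Since $\rho\ge\sqrt2$, we have $\sum_{j=0}^{m-1}\theta\rho^{j+1}\le4\theta\rho^m=4\tau$. Summing (6) over $j$ completes the proof. $\square$

*Remark 1* Exact Steiner points are not required. If $\|z_k-\operatorname{st}(Z_k)\|\le r_j/2$, consecutive Steiner points remain at distance at least $r_j/2$, and only the numerical constant changes.

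### 3.3 Lower bounds

#### 3.3.1 Preliminary results

Set $\lambda=\epsilon^2/(8p)$. With each subspace $V$ of $\mathbb R^p$ we associate

$$f_V(x)=\langle\mathbf 1,x\rangle+\frac1{2\lambda}\operatorname{dist}(x-\mathbf 1,V)^2.$$

This convex quadratic function satisfies Assumption 1. Any $\epsilon$-solution $\bar x$ for $f_V$ satisfies $f_V(\bar x)\le f_V(\mathbf 1)+\epsilon p\le2p$, and hence

$$\operatorname{dist}(\bar x-\mathbf 1,V)\le2\sqrt{\lambda p}<\epsilon.\tag{7}$$

**Lemma 5** *Given a call $(B,z)$, set*

$$A=(B^{-1}+\lambda I)^{-1},\qquad b=A(z-\mathbf 1-B^{-1}\mathbf 1).\tag{8}$$

*If $\xi\in V$, $\eta\in V^\perp$ and $A\xi+\eta=b$, then $\operatorname{prox}^B_{f_V}(z)=\mathbf 1+\xi+\lambda\eta$.*

*Proof* Let $x=\mathbf 1+\xi+\lambda\eta$, so that $\nabla f_V(x)=\mathbf 1+\eta$. Multiplying $A\xi+\eta=b$ by $A^{-1}$ gives $z-x=B^{-1}(\mathbf 1+\eta)$, which is (1). $\square$

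We call *state* a quadruple $(X,S,U,W)$ of two subspaces of $\mathbb R^p$ and two matrices with $p$ rows, such that

$$X\perp S,\qquad\operatorname{ran}U\perp S,\qquad\operatorname{ran}W\perp X.$$

The answers already given will commit us only to $X\subset V\subset S^\perp$. Thus any vector of $\operatorname{ran}U$ may still be placed in $V$. Alternatively, any vector of $\operatorname{ran}W$ may be placed in $V^\perp$.

#### 3.3.2 Key elements for the proof of Theorem 2

Let $\chi>0$. Two mutually orthogonal subspaces $\mathcal P$ and $\mathcal Q$ are *$\chi$-adapted* to $A\in\mathfrak S_p$ if

$$\|g\|_A\,\|g'\|_{A^{-1}}\ge\chi\quad\text{for all unit vectors }g\in\mathcal P,\ g'\in\mathcal Q.$$

Such subspaces allow a call to be answered with a small change of the state.

**Lemma 6 (Answering a call)** *Let $(X,S,U,W)$ be a state, $A\in\mathfrak S_p$ and $b\in\mathbb R^p$. Let $\mathcal P$ and $\mathcal Q$ be $\chi$-adapted to $A$, both of dimension greater than $\dim X+\dim S+\operatorname{rank}U+\operatorname{rank}W+1$. Let $h>0$ satisfy $\chi h^2\ge2\|W^\top U\|$. Then there exist $\xi,\eta$ with $A\xi+\eta=b$, unit vectors $g\in\mathcal P$ and $g'\in\mathcal Q$, and vectors $t,t'$ of norm at most $h$, such that*

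$$(X+\mathbb R\xi,\ S+\mathbb R\eta,\ U+gt^\top,\ W+g't'^\top)$$

*is a state with the same product $W^\top U$.*

*Proof* Let $a$ be the minimum of $\|\cdot\|_A$ on the unit sphere of $\mathcal P$, and $a'$ that of $\|\cdot\|_{A^{-1}}$ on the unit sphere of $\mathcal Q$. Then $aa'\ge\chi$. Set $\omega=2/(ha')^2$, and let $\xi_0$ minimize

$$\tfrac12\|\xi\|_A^2+\tfrac\omega2\|W^\top\xi\|^2-\langle b,\xi\rangle$$

over $S^\perp$. Put $y=W^\top\xi_0$ and $\eta_0=b-A\xi_0$. The optimality condition reads $\eta_0\in\omega Wy+S$. Therefore

$$\eta_0\perp X,\qquad\langle\xi_0,\eta_0\rangle=\omega\|y\|^2,\qquad U^\top\eta_0=\omega\,U^\top Wy.$$

Let $\mathcal N=S+\operatorname{ran}W+A(X+\operatorname{ran}U+\mathbb R\xi_0)$, which contains $\eta_0$. By the assumption on dimensions, there are unit vectors $g\in\mathcal P$ and $g'\in\mathcal Q$ with $g\perp\mathcal N$ and $A^{-1}g'\perp\mathcal N$. In particular,

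$$g\perp S+\operatorname{ran}W,\qquad g'\perp X+\operatorname{ran}U+\mathbb R\xi_0,\qquad g\perp g'.\tag{9}$$

Set $c=\|y\|/(ha')$ and

$$\Delta=c\left(\frac g{\|g\|_A}+\frac{A^{-1}g'}{\|g'\|_{A^{-1}}}\right),\qquad\xi=\xi_0+\Delta,\qquad\eta=\eta_0-A\Delta.$$

Then $A\xi+\eta=b$, $\Delta\perp\mathcal N$, and $\|\Delta\|_A^2=2c^2=\omega\|y\|^2$. It follows that $\xi\perp S$, $\eta\perp X$ and $\xi\perp\eta$. Moreover,

$$U^\top\eta=\omega\,U^\top Wy,\qquad W^\top\xi=y,\qquad\langle g,\eta\rangle=-c\|g\|_A,\qquad\langle g',\xi\rangle=c\|g'\|_{A^{-1}}.$$

If $y=0$, take $t=0$ and $t'=0$. Otherwise, take

$$t=\frac{\omega\,U^\top Wy}{c\|g\|_A},\qquad t'=-\frac{y}{c\|g'\|_{A^{-1}}}.$$

In both cases, $(U+gt^\top)^\top\eta=0$ and $(W+g't'^\top)^\top\xi=0$. The remaining orthogonality relations and the invariance of $W^\top U$ follow from (9). Finally, $\|t'\|\le h$ and $\|t\|\le2\|W^\top U\|/(haa')\le h$. $\square$

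The second lemma produces adapted subspaces when a new metric appears. It concentrates a uniform vector on a few suitable coordinates without contradicting the previous answers.

**Lemma 7 (Meeting a new metric)** *Let $T\ge1$ be an integer and $n=36T$. Let $F$ and $F'$ be disjoint sets of $P\ge n$ indices each, let $X$ and $S$ be subspaces of dimension less than $T$, and let $B\in\mathfrak S_p$. After possibly exchanging $F$ and $F'$, there exist vectors $v,v'\in[0,1]^p$, supported on $F$ and $F'$ respectively, and subspaces $\mathcal P,\mathcal Q\subset\mathbf 1^\perp$ of dimension at least $8T-1$, such that:*

*(i) $v-\frac nP\mathbf 1_F\perp S+\mathbb R\mathbf 1$ and $v'-\frac nP\mathbf 1_{F'}\perp X+\mathbb R\mathbf 1$;*

*(ii) the vectors of $\mathcal P$ are supported on $\{i\mid v^{(i)}=1\}$, and those of $\mathcal Q$ on $\{i\mid v'^{(i)}=1\}$;*

*(iii) $\mathcal P$ and $\mathcal Q$ are $\frac14$-adapted to $\varphi(B)$, for every positive nondecreasing function $\varphi$ on $]0,+\infty[$.*

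*Proof* Let $q_1,\dots,q_p$ be orthonormal eigenvectors of $B$, with eigenvalues $\nu_1\ge\dots\ge\nu_p$. By continuity, there exist an index $r$ and $\vartheta\in[0,1]$ such that

$$\Pi=\sum_{i<r}q_iq_i^\top+\vartheta\,q_rq_r^\top$$

satisfies $\sum_{i\in F\cup F'}\Pi_{ii}=P$. We have $0\preceq\Pi\preceq I$ and

$$\varphi(B)\succeq\varphi(\nu_r)\,\Pi,\qquad\varphi(B)^{-1}\succeq\varphi(\nu_r)^{-1}(I-\Pi).\tag{10}$$

After a possible exchange, $\sum_{i\in F}\Pi_{ii}\ge P/2$, and then $\sum_{i\in F'}(1-\Pi_{ii})\ge P/2$.

Consider the polytope of vectors $v\in[0,1]^p$ that are supported on $F$ and satisfy the first condition in (i). It contains $\frac nP\mathbf 1_F$, so it has a vertex $v$ with $\sum_i\Pi_{ii}v^{(i)}\ge n/2$. That condition amounts to at most $T$ equations, so at most $T$ components of $v$ lie in $]0,1[$. Let $J=\{i\mid v^{(i)}=1\}$. Since $\langle\mathbf 1,v\rangle=n$, we have $|J|\le n$.

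The principal submatrix $\Pi_{JJ}$ has trace at least $n/2-T=17T$. Its eigenvalues lie in $[0,1]$, and those below $1/4$ contribute at most $n/4=9T$ to the trace. At least $8T$ eigenvalues are therefore at least $1/4$. Let $\mathcal P$ be the intersection of $\mathbf 1^\perp$ with the span of the corresponding eigenvectors, extended by zero outside $J$. Then $\langle g,\Pi g\rangle\ge\|g\|^2/4$ on $\mathcal P$.

The same construction with $F'$, $X$ and $I-\Pi$ gives $v'$ and $\mathcal Q$. The two subspaces have disjoint supports, and (10) yields (iii). $\square$

#### 3.3.3 Proof of Theorem 2

We first note that $T\ge1$. Indeed, an $\epsilon$-solution for $f_{\mathbb R^p}$ satisfies $\langle\mathbf 1,\bar x\rangle\le\epsilon p$, so by (7) it is not an $\epsilon$-solution for $f_{\{0\}}$.

We prove both statements together by grouping the calls into at most $m$ classes.

- For (i), a class consists of the calls with proportional matrices, and $\chi=1/4$. We may assume $m\le T$, since otherwise we can replace $m$ by $T$, which only strengthens the claim.
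- For (ii), we take $m=1$, put all calls in one class, and set $\chi=\kappa^{-1/2}$. Then $\rho\sqrt\chi=\tau$.

Classes are numbered in order of first appearance. In both cases, it suffices to derive a contradiction from

$$1152\,mT\le\min\{p,\rho\sqrt{\chi p}\}.\tag{11}$$

**Parameters.** Set

$$n=36T,\quad P=\Big\lfloor\frac{p-2}{2m}\Big\rfloor,\quad G=2\epsilon p,\quad\alpha=\frac{p-G}2,\quad\beta=(16m\epsilon)^{-1/(2m)}.$$

Assumption 2 gives $16m\epsilon\le1$. Together with $16m\le16^m$, this shows that $\beta\ge\max\{1,\rho/4\}$. By (11), we have $P\ge p/(4m)\ge n$ and $16mn^2\le\chi\beta^2P$. For $1\le j\le m$, let

$$H_j=\frac{\beta^{m+1-j}\sqrt{GP}}n,\qquad h_j=\frac{H_j}{2\sqrt{2m}}.$$

Using also $GP\le\epsilon p^2/m$, we obtain

$$\chi h_j^2\ge2G\beta^{2(m-j)},\qquad n\sum_{j=1}^mH_j\le m\beta^m\sqrt{GP}\le\frac p4\le\alpha.\tag{12}$$

**Initial state.** Choose $2m$ disjoint blocks of $P$ indices in $\{3,\dots,p\}$, and assign two of them to each class. Set $X=S=\{0\}$. The matrices $U$ and $W$ have the respective first columns

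$$u_0=\alpha e_1-\mathbf 1,\qquad w_0=\alpha e_2-\mathbf 1.$$

For each block $F$ of class $j$, they have the further columns

$$u_F=nH_j(\mathbf 1_F/P-e_1),\qquad w_F=nH_j(\mathbf 1_F/P-e_2).$$

The matrix $W^\top U$ is diagonal. Its first entry is $G$, and its entry for a block of class $j$ is $G\beta^{2(m+1-j)}$. Columns keep their names when they are modified below.

**Activating a class.** When the first call $(B,z)$ of class $j$ arrives, apply Lemma 7 to $B$ and the two blocks of that class. It orders them as $F,F'$ and provides $v_j,v_j',\mathcal P_j,\mathcal Q_j$. Delete the columns $u_{F'}$ and $w_F$. Add $H_j(v_j-\frac nP\mathbf 1_F)$ to $u_F$, and add $H_j(v'_j-\frac nP\mathbf 1_{F'})$ to $w_{F'}$.

By Lemma 7(i), we still have a state. The vector added to $u_F$ has zero sum and is supported on $F$, where every remaining column of $W$ is constant. The symmetric statement holds for the vector added to $w_{F'}$. Hence the remaining entries of $W^\top U$ are unchanged, while the two nonzero entries of class $j$ have been deleted. Lemma 6 will not change $W^\top U$ either, so from this time on

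$$\|W^\top U\|\le G\beta^{2(m-j)}\le\chi h_j^2/2.\tag{13}$$

**Answering a call.** Let $(B,z)$ be a call of an activated class $j$, and define $(A,b)$ by (8). The subspaces $\mathcal P_j$ and $\mathcal Q_j$ are $\chi$-adapted to $A$. In case (i), this follows from Lemma 7(iii), because $A$ is an increasing function of the first matrix of the class. In case (ii), it holds because the condition number of $A$ does not exceed that of $B$.

Let $Y_j$ be the sum of the matrices $gt^\top$ added to $U$ during earlier calls of class $j$, with deleted columns removed. We maintain two properties: the vectors $g$ of class $j$ are orthonormal, and every row of $Y_j$ has norm at most $2h_j$.

By the first property, the squared Frobenius norm of $Y_j$ is at most $(T-1)h_j^2$. So at most $T-1$ of its rows have norm greater than $h_j$. For the current call, restrict $\mathcal P_j$ to the vectors that vanish on these rows and are orthogonal to the earlier vectors $g$ of class $j$. Restrict $\mathcal Q_j$ in the same way, using the matrices added to $W$.

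The restricted subspaces have dimension at least $6T+1$. On the other hand, $U$ and $W$ now have at most $2m$ columns each, so

$$\dim X+\dim S+\operatorname{rank}U+\operatorname{rank}W+1\le2(T-1)+4m+1\le6T-1.$$

In view of (13), Lemma 6 applies with $h=h_j$. We update the state and answer $\mathbf 1+\xi+\lambda\eta$. A row of $Y_j$ changes only if its norm was at most $h_j$, and it then changes by at most $h_j$. Both properties are thus preserved, and likewise for $W$.

By Lemma 5, at every moment the answers given so far are correct for every $f_V$ with $X\subset V\subset S^\perp$. The method therefore obeys its restrictions and stops after at most $T$ calls. Its output $\bar x$ is an $\epsilon$-solution for all these functions.

**The contradiction.** Let $u$ be the sum of the column $u_0$ and of the columns of $U$ retained for the activated classes. Then

$$\mathbf 1+u=\Big(\alpha-n\sum_jH_j\Big)e_1+\sum_j(H_jv_j+y_j),$$

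where $j$ runs over the activated classes, and $y_j\in\mathcal P_j$ is a sum of at most $m+1$ columns of $Y_j$. We have $\|y_j\|_\infty\le2h_j\sqrt{m+1}\le H_j$. By Lemma 7(ii) and (12), $\mathbf 1+u\ge0$. Since $\langle\mathbf 1,v_j\rangle=n$ and $y_j\perp\mathbf 1$, we also have $\langle\mathbf 1,\mathbf 1+u\rangle=\alpha$. In the same way, we obtain $w\in\operatorname{ran}W$ such that $s=\mathbf 1+w\ge0$ and $\langle\mathbf 1,s\rangle=\alpha$.

The subspace $V=X+\mathbb Ru$ lies between $X$ and $S^\perp$, and $f_V(\mathbf 1+u)=\alpha$. Hence $\langle\mathbf 1,\bar x\rangle\le\alpha+\epsilon p$, and

$$\langle\bar x-\mathbf 1,w\rangle=\langle\bar x,s\rangle-\langle\mathbf 1,\bar x\rangle-\alpha+p\ge p-2\alpha-\epsilon p=\epsilon p.$$

The subspace $V=X$ is also consistent with the answers. We have $w\perp X$ and $\|w\|^2=\|s\|^2+G\le\alpha^2+G\le p^2$. So (7) gives $\langle\bar x-\mathbf 1,w\rangle<\epsilon p$, a contradiction. $\square$

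### 3.4 Proof of Theorem 3

By Theorem 2,

$$Q\le\min\{p,\rho\sqrt p\}+\min\{p,\tau\sqrt p\}\le2400(m+1)N,$$

which gives the lower bound. Since $3(\rho+\tau)\le6\epsilon^{-1/2}\le1/\epsilon$, Theorem 1 gives $N\le44\,m\sqrt p\,(\rho+\tau)\ln(p/\epsilon)$.

It remains to show that $N\le4p\ln(p/\epsilon)$, for which we use the classical center of gravity rule with $D=I$. Let $C_k$ be the set of points at distance at most $\sqrt{\epsilon p}$ from $\{x+s\mid(x,s)\in\mathcal L_k\}$. As long as $\mathcal L_k\ne\varnothing$, perform Step 2 of Algorithm 1 with $z_k$ equal to the centroid of $C_k$.

By Lemma 2, the convex set $C_{k+1}\subset C_k$ does not contain $z_k$. Grünbaum's theorem [18] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Thus $\operatorname{vol}C_{k+1}\le(1-1/e)\operatorname{vol}C_k$. By (3), $C_0$ lies in a ball of radius $p+\sqrt{\epsilon p}$, whereas every nonempty $C_k$ contains a ball of radius $\sqrt{\epsilon p}$. Hence $\mathcal L_k$ is empty after at most

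$$1+3p\ln\big(1+\sqrt{p/\epsilon}\big)\le4p\ln(p/\epsilon)$$

calls, and Lemma 4 provides an $\epsilon$-solution. $\square$

## 4 Applications

### 4.1 General affine constraints

Let $\Psi\in\Gamma_0(\mathbb R^d)$ be minimized subject to $Mu\le q$, where $M\in\mathbb R^{p\times d}$ is injective. Suppose that the solution $u_0$ of the logarithmic barrier problem with parameter $\mu_0>0$ is known. Let $Y$ be the diagonal matrix of the slacks $q-Mu_0$. Define

$$f(x)=\Psi(u)/\mu_0\quad\text{if }x=Y^{-1}(q-Mu),$$

and $f(x)=+\infty$ if $x$ is not of this form. The optimality condition at $u_0$ is exactly Assumption 1. A call in the metric $D^2$ amounts to one evaluation of the proximity operator of $\Psi$ in the metric

$$\mu_0M^\top Y^{-1}D^2Y^{-1}M.\tag{14}$$

For $\epsilon\le2^{-7}$, Theorem 1 thus yields a feasible point with objective error at most $\epsilon p\mu_0$. It takes $O(\sqrt p\,\ln(2p)\ln(1/\epsilon))$ evaluations, in at most $\log_2(1/\epsilon)$ metrics.

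In the unmixing problem of [1, Section 4.1], $\Psi$ is the sum of a quadratic term and a wavelet penalty. A call is then a proximal step on the penalty, in the metric obtained by adding the Hessian of the quadratic term to (14). This is the form of metric used by the variable metric version of PIPA, with the barrier weights now held fixed during each inner loop.

### 4.2 Linear programming

For a linear program in standard form, $f$ is a linear function plus the indicator function of $\{x\mid Ex=q\}$, where $E$ has full row rank. After scaling at a known central point, a call is one linear solve with the matrix $ED^{-2}E^\top$. By (6), an $\epsilon$-solution is obtained from at most $\log_2(1/\epsilon)$ such matrices, with $O(\sqrt p\ln(2p))$ solves for each. The rest of the algorithm never accesses $E$.

## 5 Conclusion

For convex minimization on the orthant from a central point, we have determined, up to logarithmic factors, the deterministic oracle complexity with at most $m\le\log_2(1/\epsilon)$ metrics of condition number at most $\kappa$. In this model, changing the metric once per halving of the gap is enough to come within a logarithmic factor of the interior point bound.

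Our lower bounds do not cover randomized methods, and we have not closed the logarithmic gaps. The main practical question is whether the Steiner point can be replaced by a rule as cheap as a forward-backward step, with the same number of calls.
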